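# HOW MUCH MUST AN AUDIT REMEMBER? MEMORY AND RESPONSE COST IN AUDITS OF LLM SELF-CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A label audit decides from repeated language model responses whether the most probable answer passes a fixed evaluator. The RESOLVE audit has a response bound only in uncapped form, and even its capped form stores every opposing answer it sees. We ask what bounded memory costs. Let responses be i.i.d. with answer probabilities $p_b$, and let the largest probability $p$ lead the opposite label by $\Delta>0$. On every such distribution, every valid one-pass audit with $S$ bits and error level $\alpha\le1/8$ needs at least order

$$\Big(\frac{p}{\Delta^2}+\frac1S\sum_{b\text{ of opposite label}}\frac{p_b}{(p-p_b)^2}\log\frac{ep}{p-p_b}\Big)\log\frac1\alpha$$

responses. An audit that is valid everywhere but tuned to the distribution matches this bound up to a universal constant when also $\alpha\le p$ and $S\gtrsim\log(\log(1/\alpha)/\Delta)$. For answers of bounded length, an untuned audit loses logarithmic factors, a factor for that length and an additive discovery cost. The lower bound follows from a streaming information inequality that holds for arbitrary discrete distributions.

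## 1 INTRODUCTION

Self-consistency (Wang et al., 2023) answers a query by a plurality vote over sampled responses. Anonymous (2026) introduced RESOLVE to test whether the limiting winner of this vote is labeled PASS or FAIL. If the strongest categories of the two labels have probabilities $p>q$, uncapped RESOLVE with a dense grid of bets uses at most order $p(p-q)^{-2}\log(1/\alpha)$ expected responses as $\alpha\downarrow0$.

The implemented monitor caps the number of candidates, and its authors claim no response bound for it. The cap also does not bound storage, since the monitor counts every opponent it has observed. We ask

*Can an audit with bounded memory keep the response cost of the uncapped process?*

The two sides of an audit behave differently. One strong candidate is enough to support a label. Every opponent, however, could be more probable than it looks, and each needs its own evidence. An audit that cannot watch all opponents together must watch them in turns. We prove that no hashing, sketching or adaptive forgetting avoids this cost, and we compute each opponent's share.

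Lower bounds for mode certification allow unlimited memory (Shah et al., 2020; Ota et al., 2026). The closest memory bound concerns the needle problem, in which one item is planted at rate $\delta$ in a stream of length $n$. Braverman et al. (2024) prove $nS\gtrsim\delta^{-2}$ at constant error for a uniform background on at least $100n$ items. For one pass, our bound allows any background and a different rate for each item. It also gains a factor $\log(1/\alpha)$ and a logarithmic factor for each close rival. Appendix C discusses related work and the ideas we borrow.

Our contributions are as follows.

- We prove a lower bound on response cost for every distribution with a strict label gap, every memory size and every $\alpha\le1/8$.
- We match it up to a universal constant with a tuned audit, when also $\alpha\le p$ and memory exceeds a logarithmic threshold.
- We give an untuned audit for answers of bounded length and show that a discovery cost is necessary in the worst case.
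- We show that limited memory can separate label from identity even when their strongest rivals have equal mass.

## 2 Label Audits with Bounded Memory

We recall the audit target, define memory and introduce the quantity that governs cost.

### 2.1 Fixed Policy and Evaluator

Responses $X_1,X_2,\ldots$ are i.i.d. from $P$ on a countable set $\mathcal A$, with masses $p_a$. A known deterministic evaluator $h:\mathcal A\to\{0,1\}$ divides $\mathcal A$ into nonempty classes $\mathcal A_0$ (FAIL) and $\mathcal A_1$ (PASS). Let $m_c=\sup_{a\in\mathcal A_c}p_a$. This supremum is attained because the masses are summable.

Costs are measured at distributions with a winning label $c$. We write

$$p=m_c=p_{a^\star}>q=m_{1-c},\qquad \Delta=p-q,\qquad \Delta_b=p-p_b.$$

An *opponent* is a category in $\mathcal A_{1-c}$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $C$ denotes a sufficiently large universal constant.

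### 2.2 Memory and Validity

An *$S$-bit procedure* has at most $2^S$ states and updates its state by

$$M_t=F_t(M_{t-1},X_t,U).$$

The read-only random seed $U$ is independent of the responses and determines $M_0$. The maps $F_t$ are arbitrary. Thus the clock, randomness, computation and evaluator calls are free. Only information carried from one response to the next is charged.

An *audit* has two absorbing states, one for reporting each label. Let $\rho_c$ be the time it reports $c$, infinite if it never does, and let $\rho=\min\{\rho_0,\rho_1\}$. It is *valid at level $\alpha$* if, for each $c$,

$$\mathbb P_Q(\rho_c<\infty)\le\alpha\quad\text{for every }Q\text{ with }m_c(Q)\le m_{1-c}(Q).$$

This is the directional guarantee of Anonymous (2026).

### 2.3 Opponent Load

Define the opponent load and the associated cost by

$$\mathcal H(P)=\sum_{b\in\mathcal A_{1-c}}\frac{p_b}{\Delta_b^2}\log\frac{ep}{\Delta_b},\qquad \mathcal C_S(P)=\frac p{\Delta^2}+\frac{\mathcal H(P)}S.$$

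Each summand is a product of three factors. Testing $b$ takes about $p/\Delta_b^2$ responses per unit of log evidence. Its counter needs about $\log(ep/\Delta_b)$ bits. Rare opponents can share a counter, of which $b$ occupies a fraction $p_b/p$. The next section turns this accounting into audits.

## 3 Two Audits with Bounded Memory

The first audit uses $P$ to plan its work, although its validity does not depend on $P$ being correct. The second knows nothing about $P$.

**Scheduled audit.** Put $\Lambda=\log(16/(\alpha p))$ and $K=S/C_0$ for a large universal $C_0$. Each opponent with $p_b>p/4$ forms its own group. Enumerate the other opponents, including those of zero mass, and close a group whenever its mass exceeds $p/4$. One last group holds the remainder. For each group $g$, set

$$\Delta_g=p-P(g),\qquad \beta_g=\log\frac{ep}{\Delta_g},\qquad T_g=\Big\lceil\frac{1024\Lambda p}{\Delta_g^2}\Big\rceil,\qquad u_g=p-\frac{\Delta_g}2,\qquad\lambda_g=\frac{\Delta_g}{2p}.$$

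Sort the groups by decreasing $T_g$. Cut this list greedily into batches with $\sum\beta_g\le K$. A batch lasts for its largest $T_g$, denoted $T$.

A *trial* first counts $a^\star$ over $T_0=\lceil1024\Lambda p/\Delta^2\rceil$ responses and requires frequency at least $p-\Delta/16$. It then runs the batches in turn. In local time, each group of the current batch keeps a counter with $W_0(g)=0$ and

$$W_t(g)=\Big(W_{t-1}(g)+\mathbb 1\{X_t\in g\}-\lfloor u_gt\rfloor+\lfloor u_g(t-1)\rfloor\Big)_+.$$

The trial fails by *overflow* if ever $\sum_g\lambda_gW_t(g)>4K$. It also fails if a batch ends with some $W_T(g)>\Delta_gT/8$. A failed trial idles until its scheduled end. A trial that meets every requirement accepts.

Epoch $j=1,2,\ldots$ consists of $2^j$ runs of $j$ fresh trials. The audit reports $c$ as soon as every trial of one run has accepted. It never reports $1-c$.

**Sweeping audit.** Suppose $\mathcal A\subseteq\{0,1\}^w$. Fix integers $n\ge8$ and $1\le K\le n$, and now put $\Lambda=\log(n^4/\alpha)$. There are three phases of $n$ responses each.

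1. For each power of two $T\le n$, spend $\lfloor n/\log_2(2n)\rfloor$ responses on as many complete rounds as fit. A round stores $\min\{K,T\}$ responses and measures the frequency $\hat p$ of each over the next $T$. Keep the category $z$ with the best score $\sqrt{\hat p}-\sqrt{3\log(n)/T}$ so far.
2. Measure the frequency $\hat p$ of $z$ afresh and set $v=\sqrt{\hat p}-\sqrt{\Lambda/n}$. Give up if $v\le0$.
3. Use the seed to assign each category with label $1-h(z)$ independently to one of $K$ workers, uniformly at random. Report $h(z)$ if every worker clears all its categories within the phase.

A worker *clears* a set by counting it from zero until its frequency after $t$ responses satisfies $\sqrt{\hat p}\le v-\sqrt{\Lambda/t}$. Workers run in parallel and sweep their categories in lexicographic order. In one iteration, a worker watches $J=\lceil16\log(n)/v^2\rceil$ responses and notes the smallest of its uncleared categories that appears, say $b$. It clears all its uncleared categories before $b$ as one *skipped set*, and then clears $\{b\}$. If none appears, the skipped set is everything that remains.

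## 4 Statistical Guarantees

We first bound the cost of every audit. We then show that the bound is attained and account for online discovery.

### 4.1 Response Cost of Any Audit

The following theorem holds at each distribution separately, even for an audit designed for that distribution.

**Theorem 4.1.** *Let $\alpha\le1/8$ and let $P$ have winning label $c$. If an $S$-bit audit is valid at level $\alpha$ and $\mathbb P_P(\rho_c\le n)\ge1/2$, then*

$$n\gtrsim\mathcal C_S(P)\log(1/\alpha).$$

*Every $S$-bit audit valid at level $\alpha$ also satisfies $\mathbb E_P[\rho]\gtrsim\mathcal C_S(P)\log(1/\alpha)$.*

Raising any one opponent to a tie produces a null distribution. The final state must therefore carry order $\log(1/\alpha)$ evidence against each of these nulls. The next theorem limits how much evidence one memory can collect against all of them. Write $\mathbf e_b$ for the point mass at $b$.

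**Theorem 4.2.** *Let $P$ be any distribution on $\mathcal A$ and let $\mathcal B$ be a set of categories of positive mass. For $b\in\mathcal B$, choose $\delta_b\in(0,1/2]$ and put $Q_b=(1-\delta_b)P+\delta_b\mathbf e_b$. For an $S$-bit procedure, let $D_b=\mathrm{KL}\big(\mathrm{Law}_P(M_n,U)\,\|\,\mathrm{Law}_{Q_b}(M_n,U)\big)$. Then*

$$\sum_{b\in\mathcal B}\frac{p_b}{\delta_b^2}\log\Big(e+\frac{p_b}{\delta_b}\Big)D_b\lesssim S(n+L_\star),\qquad L_\star=\sup_{b\in\mathcal B}\frac{p_b+\delta_b}{\delta_b^2}.$$

Evidence about $b$ requires the state to remember occurrences of $b$ for about $1/\delta_b$ steps. When $\delta_b\ll p_b$, the same requirement holds at order $\log(p_b/\delta_b)$ dyadic time scales. All categories and scales draw on the same $S$ bits, so their charges add. Appendix A proves both theorems.

### 4.2 A Matching Audit

The scheduled audit shows that each factor in the opponent load is correct.

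**Theorem 4.3.** *Let $P$ have a winning label, $\alpha\le1/8$ and $S\ge C\log(\log(1/\alpha)/\Delta)$. The scheduled audit for $P$ uses at most $S$ bits, is valid at level $\alpha$ over all distributions, and satisfies*

$$\mathbb E_P[\rho]\lesssim\mathcal C_S(P)\log\frac1{\alpha p}.$$

Ordinary counters would grow with the confidence level. The counters $W_t(g)$ instead stay of order $p/\Delta_g$ under $P$, however long a batch lasts. Appendix B.1 gives the proof. Combining Theorems 4.1 and 4.3 identifies the optimal cost.

**Corollary 4.4.** *Under the conditions of Theorem 4.3, if also $\alpha\le p$, then*

$$\inf\mathbb E_P[\rho]\asymp\frac p{\Delta^2}\Big(1+\frac{S^\star(P)}S\Big)\log\frac1\alpha,\qquad S^\star(P)=\frac{\Delta^2\mathcal H(P)}p,$$

*where the infimum is over all $S$-bit audits valid at level $\alpha$.*

Within this range, order $S^\star(P)$ bits are necessary and sufficient to keep the uncapped response cost up to a constant factor. Below that size, cost is inversely proportional to memory.

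### 4.3 Online Discovery

An untuned audit must also find its candidate. This adds a term that does not grow with confidence.

**Theorem 4.5.** *Let $\mathcal A\subseteq\{0,1\}^w$, $\alpha\le1/8$, $n\ge8$ and $1\le K\le n$. The sweeping audit uses $O(K(w+\log n))$ bits and is valid at level $\alpha$. It reports the winning label within $3n$ responses with probability at least $3/4$ for every $P$ such that*

$$n\ge C\log^3(n)\Big[\Big(\frac p{\Delta^2}+\frac{\mathcal H(P)}K\Big)\log\frac1\alpha+\frac1{K\Delta^2}\Big].$$

A term like the last one is needed even with a single opponent.

**Proposition 4.6.** *Let $P_0$ be uniform on one FAIL category and $k\ge1$ PASS categories. For $\Delta\in(0,1/2]$ and each PASS category $a$, let $P_a=(1-\Delta)P_0+\Delta\mathbf e_a$, which has gap $\Delta$ and largest mass $p$. Suppose one $S$-bit audit, valid at level $\alpha\le1/8$, reports PASS by time $n$ with probability at least $1/2$ under every $P_a$. Then*

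$$n\gtrsim\frac{\log(ep/\Delta)}{S\Delta^2}.$$

Appendices B.2 and B.3 give the proofs. We next evaluate the optimal cost on simple distributions.

## 5 Examples

All costs in this section are optimal orders in the range of Corollary 4.4.

**Label versus identity.** Certifying a supplied $a^\star$ as the unique mode is the label audit with $h(a)=\mathbb 1\{a=a^\star\}$. Our results therefore cover the target of CITE (Ota et al., 2026), with every other category as an opponent.

Take $k$ equally likely rivals and a leader that is $1+\epsilon$ times as likely as each, where $0<\epsilon\le1$. Let $j\ge1$ of the rivals have the opposite label. Then $p\asymp1/k$, $\Delta\asymp\epsilon/k$ and $S^\star\asymp j\log(e/\epsilon)$.

The strongest rival and the strongest opponent have equal mass, so the separation in Anonymous (2026, Corollary 4.4) does not apply. With $j=1$, identity nevertheless costs order $1+k\log(e/\epsilon)/S$ times as much as the label.

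**Scattered errors.** Let the only PASS category have mass $p\le1/2$, and spread the rest over FAIL categories of mass at most $p/2$. Then $\mathcal H\asymp p^{-2}$, however rare each error is. In the opposite situation, where FAIL wins against a single PASS category, $S^\star\le\log(ep/\Delta)$. On single-answer tasks, memory in this range can thus change the order of cost only for favorable reports.

Table 1: Optimal expected responses divided by $\log(1/\alpha)$, up to universal constants.

| Distribution and target | Unlimited memory | $S$ bits |
|---|---|---|
| Near tie, label with $j$ opponents | $k/\epsilon^2$ | $k/\epsilon^2+jk\log(e/\epsilon)/(S\epsilon^2)$ |
| Near tie, identity | $k/\epsilon^2$ | $k/\epsilon^2+k^2\log(e/\epsilon)/(S\epsilon^2)$ |
| Scattered errors, label | $1/p$ | $1/p+1/(Sp^2)$ |

## 6 Discussion

With unlimited memory, the order of cost at high confidence depends only on the strongest opponent. With bounded memory, every opponent contributes. Since $S^\star\le p^{-1}\log(ep/\Delta)$, this matters only for diffuse answer distributions. Our results suggest no storage obstacle on tasks with a few options.

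The match up to constants uses a tuned audit. Whether an untuned audit can remove the word length and logarithms in Theorem 4.5 remains open. We also do not determine the exact order for $\alpha>p$ or below the memory threshold of Theorem 4.3, although the lower bound still holds there for $\alpha\le1/8$.

Memory is measured in bits. A fixed number of unbounded counters holds more bits as the budget grows, so our bound must be applied to such a monitor at each budget. Rereading stored responses counts as memory, and multiple passes are not covered.

## APPENDIX

**Overview of Appendices.** Appendix A proves the information inequality and the main lower bound. Appendix B analyzes the two audits and the discovery cost. Appendix C relates the arguments to earlier work.

## A PROOF OF THE LOWER BOUND

Expectations are under $P$ unless marked otherwise. For laws on a finite set, write $\mathrm{Hel}^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. This quantity is jointly convex, does not increase under a common Markov kernel and is at most the KL divergence. Its square root is a metric.

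The divergence $D_b$ is the average over $U$ of the divergence for a fixed seed. For Theorem 4.2 we may therefore assume that the procedure is deterministic. We freeze its state after time $n$.

### A.1 The Information Budget

For $i\le j$ and $p_b>0$, define

$$r_{i,j}=\frac{\mathbb P(X_i=b\mid M_{i-1},M_j)}{p_b},\qquad d_{i,j}(b)=\mathbb E\big(\sqrt{r_{i,j}}-1\big)^2.$$

By Bayes' rule, $r_{i,j}$ is the density of the law of $M_j$ given $(M_{i-1},X_i=b)$ with respect to its law given $M_{i-1}$. Thus $d_{i,j}(b)$ is the expected squared Hellinger distance between these laws. It measures how well time $j$ remembers an occurrence of $b$ at time $i$.

**Lemma A.1.** *For every $j$, $\sum_{i\le j}\sum_bp_b\,d_{i,j}(b)\le S$.*

*Proof.* Bound squared Hellinger distance by KL divergence. Since $X_i$ is independent of $M_{i-1}$,

$$\sum_bp_b\,d_{i,j}(b)\le I(X_i;M_j\mid M_{i-1})=\mathrm{Ent}(M_j\mid M_{i-1})-\mathrm{Ent}(M_j\mid M_i).$$

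The equality holds because $(M_{i-1},X_i)$ determines $M_i$ and affects $M_j$ only through it. The sum over $i$ telescopes to the entropy $\mathrm{Ent}(M_j)\le S\log2$. □

### A.2 Evidence in One Block

Fix $b$ and a block of times, relabeled $1,\ldots,L$, with a fixed initial state. In this subsection, $d_{i,j}=d_{i,j}(b)$ is computed from that state, and $\sigma_j=\sum_{i=1}^jd_{i,j}$. Let $\mu_j$ be the law of $M_j$ under $P$. Let $\nu_j^\theta$ be its law under $Q^\theta=(1-\theta)P+\theta\mathbf e_b$.

The first estimate is efficient for blocks of length about $1/\theta$.

**Lemma A.2.** *For $\theta\in[0,1]$,*

$$\mathrm{Hel}^2(\mu_j,\nu_j^\theta)\le(2+j\theta)\Big(\theta\sigma_j+\theta^2\sum_{k<j}\sigma_k\Big).$$

*Proof.* Generate the $Q^\theta$ stream by planting $b$ on a random set $I$ that contains each position independently with probability $\theta$. Other positions are drawn from $P$. Given $I=\{i_1<\cdots<i_s\}$, put $i_{s+1}=j+1$ and remove the plants one at a time, earliest first.

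When $i_l$ is removed, it is the only plant before $i_{l+1}$. By convexity, the two laws at time $i_{l+1}-1$ have squared distance at most $d_{i_l,i_{l+1}-1}$. Both then pass through the same kernel. The triangle inequality, Cauchy–Schwarz and convexity over $I$ give

$$\mathrm{Hel}^2(\mu_j,\nu_j^\theta)\le\mathbb E_I\Big[|I|\sum_ld_{i_l,i_{l+1}-1}\Big].$$

The term $d_{i,j}$ appears only if $i\in I$, so its coefficient is at most $\theta(1+j\theta)$. For $k<j$, the term $d_{i,k}$ requires both $i\in I$ and $k+1\in I$. Its coefficient is at most $\theta^2(2+j\theta)$. □

The factor $j\theta$ is too costly on longer blocks. The next lemma uses Lemma A.2 there only for rare, large likelihood ratios.

**Lemma A.3.** *Let $\delta\in(0,1/2]$. Let $\kappa$ be a positive integer with $\kappa=1$ or $\kappa^3\le p_b/\delta$, and let $L\le\kappa/\delta$. With $A=\delta\sum_{i\le L}\sqrt{d_{i,L}}$,*

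$$\mathrm{KL}(\mu_L\,\|\,\nu_L^\delta)\lesssim A^2+\delta\sigma_L+\kappa^52^{-\kappa}\delta^2\sum_{j<L}\sigma_j.$$

*Proof.* Define the likelihood ratios

$$z_i=1+\delta\Big(\frac{\mathbb 1\{X_i=b\}}{p_b}-1\Big),\qquad Z_j=\prod_{i\le j}z_i,\qquad R=\mathbb E[Z_L\mid M_L].$$

Since $\mathbb ER=1$, the divergence equals $\mathbb E\psi(R)$, where $\psi(x)=x-1-\log x$.

If $\kappa=1$, then $R\ge(1-\delta)^{1/\delta}\ge1/4$. On this range $\psi(x)\lesssim(\sqrt x-1)^2$, and Lemma A.2 gives the claim. Now let $\kappa\ge2$. Then $\delta\le p_b/8$ and $L\delta^2/p_b\le\kappa^{-2}\le1/4$.

*Small values of $R$.* We have $\log z_i=\log(1-\delta)+\lambda\mathbb 1\{X_i=b\}$ with $0\le\lambda\le2\delta/p_b$. The inequality $\log z\ge(z-1)-(z-1)^2$ for $z\ge1/2$ gives $-\mathbb E\log z_i\le\delta^2/p_b$. Also $\mathbb P(X_i=b\mid M_L)=p_b\,\mathbb E[r_{i,L}\mid M_L]$. Conditional Jensen therefore yields

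$$-\log R\le-\sum_i\mathbb E[\log z_i\mid M_L]\le\frac14+Y,\qquad Y=2\delta\sum_i\mathbb E[(1-r_{i,L})_+\mid M_L].$$

On $\{R<1/e\}$ we have $Y>3/4$, so $\psi(R)\le-\log R\le2Y^2$. Since $(1-r)_+\le2|1-\sqrt r|$, Minkowski's inequality gives $\|Y\|_2\le4A$. Hence

$$\mathbb E[\psi(R)\mathbb 1\{R<1/e\}]\le32A^2.\tag{1}$$

*Other values of $R$.* Put $f=\min\{R-1,1\}$ and $V=\mathbb E[(R-1)f]$. Then $f$ is a function of $M_L$, $|f|\le1$ and $\mathbb Ef^2\le V<\infty$. For $R\ge1/e$, we have $\psi(R)\le(R-1)f$. This is immediate for $R\ge2$. Otherwise it holds because $(x-1)^2-\psi(x)$ has derivative $(x-1)(2-1/x)$ and is nonnegative at $1/e$ and $1$. It remains to bound $V$.

Telescope $Z_L-1=\sum_iZ_{i-1}(z_i-1)$ and condition term $i$ on $X_1,\ldots,X_{i-1}$. Cauchy–Schwarz gives

$$V=\delta\sum_i\mathbb E[Z_{i-1}(r_{i,L}-1)f]\le\delta\sum_i\sqrt{2d_{i,L}G_i},\qquad G_i=\mathbb E[Z_{i-1}^2(1+r_{i,L})f^2].\tag{2}$$

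*Removing the weight $Z_{i-1}^2$.* We use $x^2\le4+4\cdot2^{-\kappa}x^\kappa$ for $x\ge0$. Let $\gamma=\mathbb Ez_1^\kappa\ge1$. Since $\kappa|z_1-1|\le1$,

$$z_1^\kappa\le e^{\kappa(z_1-1)}\le1+\kappa(z_1-1)+\kappa^2(z_1-1)^2.$$

Thus $\gamma\le1+\kappa^2\delta^2/p_b$ and $\gamma^L\le e$. The law with density $z_1^\kappa/\gamma$ with respect to $P$ is $Q^\theta$, where $1-\theta=(1-\delta)^\kappa/\gamma$. In particular,

$$0\le\theta\le\kappa\delta+\kappa^2\delta^2/p_b\le2\kappa\delta,\qquad L\theta\le2\kappa^2.$$

Write $B_j=\mathrm{Hel}^2(\mu_j,\nu_j^\theta)$. Weighting by $r_{i,L}$ replaces response $i$ by $b$. Weighting by $Z_{i-1}^\kappa/\gamma^{i-1}$ draws the earlier responses from $Q^\theta$. These operations move the law of $M_L$ in Hellinger distance by at most $\sqrt{d_{i,L}}$ and $\sqrt{B_{i-1}}$, respectively. Applying both moves it by at most their sum, by data processing and the triangle inequality. Since $|f|\le1$, every law $\nu$ of $M_L$ satisfies

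$$\mathbb E_\nu f^2\le2\mathbb Ef^2+2\mathrm{Hel}^2(\mu_L,\nu).$$

It follows that $G_i\lesssim V+d_{i,L}+2^{-\kappa}B_{i-1}$. Substituting in (2) and using $\sqrt{xy}\le x+y$ gives

$$V\lesssim A\sqrt V+\delta\sigma_L+\delta2^{-\kappa}\sum_{j<L}B_j.$$

Lemma A.2 bounds the last sum by

$$\sum_{j<L}B_j\le(2+L\theta)\,\theta\,(1+L\theta)\sum_{j<L}\sigma_j\le24\kappa^5\delta\sum_{j<L}\sigma_j.$$

Solving the quadratic inequality in $\sqrt V$ and adding (1) proves the lemma. □

### A.3 Summing over Blocks, Scales and Opponents

*Proof of Theorem 4.2.* We bound $D_b$ once at each of several block lengths and add the bounds. Assume $L_\star<\infty$, since otherwise there is nothing to prove, and put $N=n+\lceil L_\star\rceil$. Fix $b$, write $\delta=\delta_b$ and set

$$\kappa=\max\{1,\lfloor(p_b/\delta)^{1/3}\rfloor\},\qquad \ell=1+\lfloor\log_2\kappa\rfloor,\qquad L_l=2^l\lfloor1/\delta\rfloor\quad(0\le l<\ell).$$

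Then $2^l/(2\delta)\le L_l\le\kappa/\delta\le L_\star$ and $\ell\gtrsim\log(e+p_b/\delta)$.

Fix $L=L_l$. Place block boundaries at time zero and at the positive times in a uniformly random residue class modulo $L$. Stop at the first boundary that is at least $n$, which is at most $N$. The boundary states form a Markov chain under both $P$ and $Q_b$. By data processing and the chain rule, $D_b$ is at most the sum of the block divergences, with each initial state averaged under $P$.

Apply Lemma A.3 to each block. For a block ending at $j$, Cauchy–Schwarz gives

$$\Big(\sum_i\sqrt{d_{i,j}}\Big)^2\le2\sqrt L\sum_i\sqrt{j-i+1}\;d_{i,j},$$

where $i$ ranges over the block. The resulting bound is linear in the $d_{i,j}$. Averaging over the initial state therefore restores the quantities of Appendix A.1. Each time ends a block with probability at most $1/L$, so

$$D_b\lesssim\sum_{i\le j\le N}d_{i,j}(b)\Big[\delta^2\sqrt{\frac{j-i+1}L}\,\mathbb 1\{j-i<L\}+\frac\delta L+\kappa^52^{-\kappa}\delta^2\Big].$$

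Now sum over $L=L_0,\ldots,L_{\ell-1}$. For fixed $i,j$, the first two terms form geometric series with sum $O(\delta^2)$. The third contributes $\ell\kappa^52^{-\kappa}\delta^2=O(\delta^2)$. Thus

$$\log\Big(e+\frac{p_b}{\delta_b}\Big)D_b\lesssim\delta_b^2\sum_{i\le j\le N}d_{i,j}(b).$$

Multiply by $p_b/\delta_b^2$, sum over $b$ and apply Lemma A.1 at each $j\le N$. □

*Proof of Theorem 4.1.* For each opponent put $\delta_b=\Delta_b/(1+\Delta_b)$, so that $\Delta_b/2\le\delta_b\le\min\{\Delta_b,1/2\}$. Then $Q_b(b)=(1-\delta_b)p$, which equals the largest mass of label $c$ under $Q_b$. The event $\{\rho_c\le n\}$ is determined by $M_n$. It has probability at most $\alpha$ under $Q_b$ and at least $1/2$ under $P$. Data processing gives

$$D_b\ge\tfrac12\log(1/\alpha)-\log2\ge\tfrac16\log(1/\alpha).\tag{3}$$

First take an opponent with $p_b=q$, allowing $q=0$. Then

$$D_b\le n\chi^2(P\,\|\,Q_b)=\frac{n\delta_b^2(1-q)}{(1-\delta_b)^2p}\le\frac{n\Delta^2}p.$$

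Together with (3), this gives

$$n\ge\frac p{6\Delta^2}\log\frac1\alpha\ge\frac p{3\Delta^2}.\tag{4}$$

Next apply Theorem 4.2 to the opponents of positive mass, if there are any. By (4), $L_\star\le4p/\Delta^2\le12n$. The inequality $(e+x)^2\ge e(1+x)$ gives $\log(e+p_b/\delta_b)\ge\frac12\log(ep/\Delta_b)$. Hence (3) implies $\mathcal H(P)\log(1/\alpha)\lesssim Sn$. Adding (4) proves the first claim.

If $\mathbb E\rho<\infty$, take $n=\lfloor4\mathbb E\rho\rfloor$. Markov's inequality and validity give $\mathbb P(\rho_c\le n)\ge3/4-\alpha\ge1/2$. The second claim follows. □

## B PROOFS FOR THE AUDITS AND DISCOVERY

Let $\hat p$ be the frequency in $T$ independent trials of an event with probability $x$. The Chernoff bound and $\mathrm{KL}\ge\mathrm{Hel}^2$ give, for either sign and $y>0$,

$$\mathbb P\big(\pm(\sqrt{\hat p}-\sqrt x)\ge y\big)\le e^{-Ty^2}.\tag{5}$$

In particular, if $x$ and a threshold lie in $[0,p]$ and differ by $y$, the threshold is reached with probability at most $e^{-Ty^2/(4p)}$.

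### B.1 The Scheduled Audit

*Proof of Theorem 4.3.* We check the length, memory, error and power of one trial, and then account for repetition.

*Length.* A packed group has mass at most $p/2$. Thus every group has $\Delta_g\ge\Delta/2$. All groups but one have mass above $p/4$, so there are at most $5/p$ of them. Moreover,

$$\sum_g\frac{p\beta_g}{\Delta_g^2}\lesssim\mathcal H(P)+\frac1p.$$

Indeed, each opponent with its own group has $p<4p_b$. Each closed packed group contributes $O(1/p)$, and $1/p\le4P(g)/p^2\le4\sum_{b\in g}p_b/\Delta_b^2$. The remainder contributes $O(1/p)$.

The assumption on $S$ gives $\beta_g\le K/2$. Every batch except the last therefore has total weight above $K/2$. Each of its groups has $T_g$ at least the length of the next batch. The trial length $n_0$ consequently satisfies

$$n_0\le T_0+\max_gT_g+\frac2K\sum_g\beta_gT_g\lesssim\Lambda\,\mathcal C_S(P).$$

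We also have the cruder bound $n_0\le T_0+\sum_gT_g\lesssim\Lambda/\Delta^2\lesssim\log(1/\alpha)/\Delta^3$. For large $C$, this gives $n_0e^{-K}\le1/20$.

*Memory.* The Elias gamma code stores an integer $W\ge0$ in at most $1+2\log_2(1+W)$ bits without separators. Since $1+W\le(1+\lambda_gW)/\lambda_g$, this is $O(\beta_g+\lambda_gW)$. Without overflow, a batch therefore needs $O(K)$ bits. The candidate count needs $O(\log n_0)=O(K)$ bits. The clock determines the schedule, and one flag records whether the current run has failed. The total is at most $S$ for large $C_0$.

*Error.* Let $Q$ satisfy $m_c(Q)\le m_{1-c}(Q)$. If $Q(a^\star)\le p-\Delta/8$, the candidate check passes with probability at most $e^{-\Lambda}$, by (5) and binomial monotonicity. Otherwise some group has $Q(g)>p-\Delta/8\ge p-\Delta_g/4$. Its counter $W_T(g)$ is at least its count minus $u_gT$. Acceptance thus requires frequency at most $p-3\Delta_g/8$, which again has probability at most $e^{-\Lambda}$.

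*Power.* Unrolling the counter gives

$$W_t(g)\le1+\max_{0\le s\le t}\sum_{i=s+1}^t\big(\mathbb 1\{X_i\in g\}-u_g\big).$$

Since $\lambda_g\le1/2$, each summand has exponential moment at $\lambda_g$ at most $\exp(-\lambda_g\Delta_g/2+p\lambda_g^2)=1$. Ville's inequality in reverse time yields

$$\mathbb P\big(W_t(g)\ge1+y\big)\le e^{-\lambda_gy},\qquad \mathbb Ee^{\lambda_gW_t(g)/2}\le2e^{1/4}\le e.$$

The final check for $g$ fails with probability at most $2e^{-\Delta_g^2T/(16p)}\le e^{-\Lambda}$. The candidate check has the same bound by (5). These failures total at most $6e^{-\Lambda}/p<1/20$.

The coordinates of independent multinomial vectors are negatively associated. For nonnegative nondecreasing functions of disjoint sets of such coordinates, the expected product is at most the product of expectations (Joag-Dev and Proschan, 1983). Each $W_t(g)$ is nondecreasing in the indicators of $g$, and a batch has at most $K$ groups. Hence

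$$\mathbb P\Big(\sum_g\lambda_gW_t(g)>4K\Big)\le e^{-2K}e^K.$$

Overflow has probability at most $n_0e^{-K}\le1/20$. A trial therefore accepts under $P$ with probability at least $0.9$.

*Repetition.* Under a null distribution, the probability of ever reporting is at most $\sum_{j\ge1}(2e^{-\Lambda})^j\le\alpha$. Under $P$, epoch $j$ produces no report with probability at most $(1-0.9^j)^{2^j}\le\exp(-1.8^j)$. The expected number of trials is at most $2+\sum_{j\ge1}(j+1)2^{j+1}\exp(-1.8^j)$, a universal constant. □

### B.2 The Sweeping Audit

*Proof of Theorem 4.5.* Phase one stores $O(K)$ names and counts. One count determines $v$. A worker stores its position in the order, one further name, a count, a timer and a constant number of flags. This proves the memory bound.

*Validity.* Fix any $Q$ and condition on phase one. If reporting $h(z)$ would be false, some $b$ of the other label has $Q(b)\ge Q(z)$. By (5), $v\le\sqrt{Q(z)}$ except with probability $e^{-\Lambda}$. At most one tested set contains $b$, and it is chosen before its count begins. A union bound over its at most $n$ inspections shows that it is then cleared with probability at most $ne^{-\Lambda}$. The total error is at most $(n+1)e^{-\Lambda}\le\alpha$.

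*The candidate.* Now assume the condition on $n$, which forces $n$ to be large. Put $\varepsilon=\sqrt p-\sqrt q\ge\Delta/(2\sqrt p)$. Phase one computes at most $n$ scores. Except with probability $2/n^2$, every score of every category $a$ lies in $[\sqrt{p_a}-2\sqrt{3\log(n)/T},\sqrt{p_a}]$.

Take the least power of two $T$ with $2\sqrt{3\log(n)/T}\le\varepsilon/8$. Then $5/p\le T\lesssim p\log(n)/\Delta^2$. Storing at least $5/p$ responses at this scale takes at most $2T(1+5/(pK))$ steps, which fits in its allotment. Thus $a^\star$ is scored at this scale except with probability $e^{-5}$. On these events, $\sqrt{p_z}\ge\sqrt p-\varepsilon/8$, so $h(z)=c$. Since $\sqrt{\Lambda/n}\le\varepsilon/16$, phase two gives $\sqrt p-\varepsilon/4\le v\le\sqrt p$, except with probability $2e^{-\Lambda}$.

*One iteration.* A skipped set has mass above $v^2/4$ only if the shortest initial segment of uncleared categories with mass above $v^2/4$ was missed. This has probability at most $e^{-Jv^2/4}\le n^{-4}$. By (5), a set of mass $x<v^2$ is cleared within $\lceil4\Lambda/(v-\sqrt x)^2\rceil$ steps, except with probability $e^{-\Lambda}$. At most $Kn\le n^2$ windows and tests begin in the phase. All these bounds therefore hold together, except with probability $O(n^{-2})$.

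For each opponent, $v-\sqrt{p_b}\ge\frac34(\sqrt p-\sqrt{p_b})\ge3\Delta_b/(8\sqrt p)$. An iteration thus takes $O(\Lambda/p)$ steps, plus $O(\Lambda p_b/\Delta_b^2)$ if its noted category has $p_b>p/2$.

*The whole sweep.* Consider a worker whose categories form a set $\mathcal G$. In each iteration, the longest initial uncleared segment of mass below $1/(2J)$ is missed with conditional probability at least $1/2$. In that case the iteration either is the last or covers mass at least $1/(2J)$. By a Chernoff bound, there are $O(JP(\mathcal G)+\log n)$ iterations, except with probability $n^{-3}$. Since $\Delta_b\le p$, the worker's total time is

$$O\Big(\Lambda\log(n)\Big[\frac1p+\sum_{b\in\mathcal G}\frac{p_b}{\Delta_b^2}\Big]\Big).$$

Over the seed, the last sum has independent terms in $[0,p/\Delta^2]$ and mean at most $\mathcal H(P)/K$. It is $O(\mathcal H(P)/K+p\log(n)/\Delta^2)$, except with probability $n^{-3}$. Finally, $\Lambda\lesssim\log(n)\log(1/\alpha)$. A union bound over workers shows that all finish within $n$ steps. The total failure probability is $e^{-5}+O(n^{-2})\le1/4$. □

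### B.3 The Cost of Discovery

*Proof of Proposition 4.6.* Apply Theorem 4.2 with background $P_0$, with the PASS categories as $\mathcal B$ and with $\delta_a=\Delta$. Since $P_0$ is a tie, PASS is reported under it with probability at most $1/8$. Pinsker's inequality gives $D_a\ge2(3/8)^2$ for every $a$.

The PASS categories have total mass at least $1/2$ under $P_0$. Both $1/(k+1)$ and $\Delta$ are at most $p$, so (4) at $P_a$ gives $L_\star\le2p/\Delta^2\le6n$. Therefore

$$\frac1{\Delta^2}\log\Big(e+\frac1{(k+1)\Delta}\Big)\lesssim Sn.$$

Since $p/\Delta\le1+1/((k+1)\Delta)$, the logarithm is at least $\frac12\log(ep/\Delta)$. □

## C Extended Related Work

### C.1 Modes and Labels

Sequential mode procedures ask which category is most probable (Shah et al., 2020; Anand Jain et al., 2022). CITE certifies a supplied category on an unknown support (Ota et al., 2026). The label target and its comparison with identity are due to Anonymous (2026). The change of measure in (3) is standard in this literature. With unlimited memory it is applied to the nearest null. Theorem 4.2 lets the contributions of different nulls add.

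### C.2 Streaming Lower Bounds

The needle problem goes back to Andoni et al. (2008). Lovett and Zhang (2023) determined its trade-off up to logarithms, and Braverman et al. (2024, Theorem 1.9) removed the logarithmic loss from the lower bound. Shamir (2014), Dagan and Shamir (2018) and Garg et al. (2026) prove related trade-offs for hidden biases, correlations and planted structures at constant error. Several of these results allow multiple passes, which ours does not.

For coins, Braverman et al. (2020) prove that computing a majority requires logarithmic memory, with extensions to many coins. Braverman et al. (2021) treat larger biases. The factor $\log(e+p_b/\delta_b)$ connects this phenomenon to the needle problem, where the factor is constant. To our knowledge, no earlier bound combines it with arbitrary background masses, unequal planting rates and the full dependence on the error level.

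### C.3 Borrowed Tools

The information cost behind Lemma A.1 is that of Braverman et al. (2020). Charging it across time scales also appears there and in Braverman and Zamir (2025). Conditioning on planted positions follows the needle literature, and the chain rule over blocks is in the spirit of Shamir (2014). The main new step is Lemma A.3. It has no additive error term, so it can be summed over arbitrarily many categories.

The scheduled audit combines cumulative-sum counters (Page, 1954), shelf packing (Coffman et al., 1980) and amplification by runs (Cover, 1969). The first phase of the sweeping audit uses rounds of sampling and counting, as in Demaine et al. (2002).
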